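\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lev}{\operatorname{level}}

\title{Near-Optimal Behavior with an Optimal Number of Abstract States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state abstraction replaces a Markov decision process by a smaller one, whose optimal policy is then used in the original. Abel's main theorem on approximate state abstraction bounds the loss of this policy by $2\eps/(1-\gamma)^2$ when aggregated states have optimal action values within $\eps$. For a target loss $\eta$ and $A$ actions, the best previous construction, due to Majeed and Hutter, uses $O(A2^A\eta^{-1}(1-\gamma)^{-3})$ abstract states. I introduce stochastic abstractions that aggregate states according to the solution of the very abstract model they induce. Their loss is at most $2\gamma\eps/(1-\gamma)$. For every MDP and every prescribed weighting of its states, one of them attains loss $\eta$ with $O(A\eta^{-1}(1-\gamma)^{-2})$ abstract states, and I prove this optimal up to a universal constant. For deterministic abstractions with uniform weights, a polynomial-time algorithm attains $O(A^3\eta^{-1}(1-\gamma)^{-3})$. In contrast, a deterministic abstraction that must work for all weightings at once needs $\Omega(2^A\eta^{-1}(1-\gamma)^{-3})$ states for small $\eta$.
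\end{abstract}

\section{Introduction}

Imagine a courier who plans with a map of districts rather than streets. Travel times on this map are averages, so every estimate made from it is slightly wrong. The natural way to draw the districts is to group streets that are truly alike. Yet the courier's decisions are driven by the map's estimates, errors included. It may be better to group streets that look alike \emph{according to the map}. This proposal is circular, since the map depends on the districts. I will show that the circle can always be closed, and that closing it gives the best possible worst-case trade-off between compression and value.

My starting point is the main theorem on approximate state abstraction in Abel's dissertation \cite[Theorem 3.1]{abel}, first obtained with Hershkowitz and Littman \cite{ahl}. It exhibits four types of abstraction for which the optimal policy of the abstract MDP is nearly optimal in the ground MDP. All four bounds are at least quadratic in the horizon, and the resulting worst-case guarantee on the number of abstract states is exponential in the number of actions. This raises the following question.
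\begin{center}
\emph{How many abstract states are needed for abstract planning to yield a near-optimal policy?}
\end{center}

\paragraph{Contributions.}
The main result, Theorem~\ref{thm:main}, gives two new types of abstraction. The first has a loss linear in the horizon and a size linear in the number of actions. The second has polynomial size, is computable in polynomial time, and is deterministic under the uniform weighting used in Abel's experiments. Theorem~\ref{thm:lower} shows that the first type is optimal. Both types are fitted to a given weighting of the ground states, and the first is stochastic. Theorems~\ref{thm:oblivious} and~\ref{thm:det} explain these departures from \cite{abel}: deterministic abstractions need exponentially many states if they ignore the weighting, and for some weightings they do so even when the weighting is known.

\section{Background}

\subsection{State Abstraction}

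Let $M=(\St,\Ac,R,T,\gamma)$ be a finite MDP with rewards in $[0,1]$ and $0<\gamma<1$. Write $A=|\Ac|\ge2$ and $H=1/(1-\gamma)$. The \emph{gap} of an action is $g(s,a)=V^*(s)-Q^*(s,a)$. Telescoping gives, for every policy $\pi$,
\begin{equation}\label{eq:gap}
V^*(s)-V^\pi(s)=\bE_\pi\Big[\sum_{t\ge0}\gamma^t g(s_t,a_t)\ \Big|\ s_0=s\Big].
\end{equation}

\begin{definition}
A \textbf{state abstraction} $\phi$ assigns to each $s\in\St$ a distribution $\phi(\cdot\mid s)$ on a finite set $\St_\phi$. Say that $s$ is a \emph{member} of $x\in\St_\phi$, written $s\in x$, if $\phi(x\mid s)>0$. Every abstract state has at least one member. The abstraction is \emph{deterministic} if each $\phi(\cdot\mid s)$ is a point mass.
\end{definition}

\begin{definition}
A \textbf{weighting} $w$ assigns to each $x\in\St_\phi$ a distribution $w(\cdot\mid x)$ on its members. A \textbf{base weighting} is a function $\mu:\St\to(0,\infty)$. It induces the weighting
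\[
w(s\mid x)=\frac{\mu(s)\phi(x\mid s)}{\sum_{s'}\mu(s')\phi(x\mid s')}.
\]
\end{definition}

For example, $\mu$ may be uniform, or it may be the state distribution of a fixed source of data.

\begin{definition}
The \textbf{abstract MDP} $M_\phi$ has states $\St_\phi$, actions $\Ac$, discount $\gamma$, and
\begin{equation}\label{eq:model}
R_\phi(x,a)=\sum_s w(s\mid x)R(s,a),\qquad
T_\phi(x'\mid x,a)=\sum_{s,s'}w(s\mid x)T(s'\mid s,a)\phi(x'\mid s').
\end{equation}
\end{definition}

For deterministic $\phi$ this is the abstract MDP of \cite{abel,lwl}. The stochastic version is the soft aggregation of Singh, Jaakkola, and Jordan \cite{sjj}. An abstract policy $\pi$ is executed in $M$ by drawing $x\sim\phi(\cdot\mid s)$ and then $a\sim\pi(\cdot\mid x)$ at each step. Its \emph{loss} is $\max_s\,(V^*(s)-V^\pi(s))$.

\begin{definition}
The \textbf{value loss} $L(\phi,w)$ is the largest loss of an optimal policy of $M_\phi$, that is, of a policy supported on the maximizers of $Q_\phi^*$. I write $L(\phi,\mu)$ when $w$ is induced by $\mu$.
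\end{definition}

\subsection{Prior Work on State Abstraction}

\paragraph{Approximate State Abstraction.}
The basic type in \cite[Theorem 3.1]{abel} is $\phi_{Q^*_\eps}$: a deterministic abstraction in which aggregated states have $Q^*$-values within $\eps$ for every action. It satisfies
\begin{equation}\label{eq:abel}
L(\phi,w)\le\frac{2\eps}{(1-\gamma)^2}\qquad\text{for every }w.
\end{equation}
The other three types are treated by reduction to this one and receive larger bounds. Chapter 9 of \cite{abel} develops an analogue for options, whose model-based bound was made tight by Lobel and Parr \cite{lp}.

\paragraph{Extreme State Aggregation.}
Hutter \cite{hutter} proved \eqref{eq:abel} for history-based environments and observed that discretizing $Q^*$ bounds the number of abstract states independently of the environment. He also considered aggregating on $V^*$ and an optimal action alone, which would give a size linear in $A$. A counterexample of Leike \cite[Theorem 10]{hutter} rules this out. Majeed and Hutter \cite[Theorem 10]{mh} repaired the proposal by also recording the set of nearly optimal actions, at the price of a factor $2^{A-1}$. Theirs is the best previous size bound that I know for the original action set. They mention stochastic abstraction maps as a possible extension. Their results hold for all weightings and beyond MDPs, whereas mine concern finite MDPs with a prescribed weighting.

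\paragraph{Choosing the Weights.}
Tsitsiklis and Van Roy \cite{tvr} showed how aggregation errors accumulate over the horizon. For a fixed partition, a factor of the horizon can be saved by choosing the weights well. Van Roy \cite{vr} uses invariant distributions and bounds an averaged loss, while Petrik and Subramanian \cite{ps} use worst-case weights. Fixed-point theorems are used to establish self-consistent value approximations in \cite{dfvr}. I borrow the idea of self-consistency from \cite{dfvr,vr}, but hold the base weighting fixed and solve for the abstraction.

\paragraph{Adaptive Aggregation.}
Several algorithms regroup states using current estimates. They use Bellman residuals \cite{bc,sjj}, current values \cite{chen}, or estimated action values \cite{guan}. In particular, Chen et al.\ \cite{chen} obtain value error $2\eps/(1-\gamma)$ by interleaving aggregated updates with updates of the full MDP, and Guan, Maity, and Tsiotras \cite{guan} bound the value error of a given partition by its ground Bellman residual. The result below is that a single small abstract MDP can always be made to have a small residual and to select only greedy actions.

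\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\toprule
& Abstraction & Weighting & States sufficient & States necessary\\
\midrule
$\phi_{Q^*_\eps}$ \cite{abel,hutter} & deterministic & all at once & $\lceil 2H^3/\eta\rceil^A$ & \\
Majeed--Hutter \cite{mh} & deterministic & all at once & $O(A2^AH^3/\eta)$ & $\Omega(2^AH^3/\eta)$, Thm.~\ref{thm:oblivious}\\
Theorem~\ref{thm:main}(b) & deterministic & uniform & $O(A^3H^3/\eta)$ & $\Omega(AH^2/\eta)$, Thm.~\ref{thm:lower}\\
Theorem~\ref{thm:main}(a) & stochastic & any given $\mu$ & $O(AH^2/\eta)$ & $\Omega(AH^2/\eta)$, Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Worst-case number of abstract states for a small value loss $\eta$, with $\gamma\ge1/2$.}
\label{tab}
\end{table}

\section{Two Classes of Approximate State Abstraction}

Given $\phi$ and $w$, lift the abstract optimal value to the ground states and look one step ahead:
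\[
u(s)=\sum_x\phi(x\mid s)V_\phi^*(x),\qquad
q(s,a)=R(s,a)+\gamma\sum_{s'}T(s'\mid s,a)u(s'),\qquad
U(s)=\max_a q(s,a).
\]
By \eqref{eq:model} and the Bellman equation of $M_\phi$,
\begin{equation}\label{eq:avg}
Q_\phi^*(x,a)=\sum_s w(s\mid x)\,q(s,a).
\end{equation}
In the two definitions below, $w$ is induced by a base weighting $\mu$.

\begin{definition}
An abstraction is \textbf{$\eps$-self-consistent} if, for each abstract state $x$,
\begin{enumerate}
\item some single action $a$ satisfies $q(s,a)=U(s)$ for all $s\in x$, and
\item $|U(s_1)-U(s_2)|\le\eps$ for all $s_1,s_2\in x$.
\end{enumerate}
\end{definition}

This is Hutter's proposal with $q$ in place of $Q^*$. The second class keeps $Q^*$ and addresses the way that proposal fails, which is that an action can be good on average but very poor at a member of small weight.

\begin{definition}
Let $\tau=2(A-1)\gamma\eps H$, and call an action $b$ \emph{bad} at $s$ if $g(s,b)>\tau$. An abstraction is \textbf{$\eps$-witnessed} if, for each abstract state $x$,
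\begin{enumerate}
\item some single action is optimal in $M$ at all $s\in x$,
\item $|V^*(s_1)-V^*(s_2)|\le\eps$ for all $s_1,s_2\in x$, and
\item every action that is bad at some member of $x$ is bad on a set of members of $w(\cdot\mid x)$-weight at least $1/(A-1)$.
\end{enumerate}
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Fix any finite MDP, any base weighting $\mu$, and any $\eps>0$.
\begin{enumerate}
\item[(a)] Every $\eps$-self-consistent abstraction satisfies
\[
L(\phi,\mu)\le\frac{2\gamma\eps}{1-\gamma},
\]
and there exists one with $|\St_\phi|\le A\lceil H/\eps\rceil$.
\item[(b)] Every $\eps$-witnessed abstraction satisfies
\[
L(\phi,\mu)\le\frac{2(A-1)\gamma\eps}{(1-\gamma)^2},
\]
and one with $|\St_\phi|\le A^2\lceil H/\eps\rceil$ can be computed from $Q^*$ and $\mu$ in polynomial time. If $\mu$ is uniform, the computed abstraction is deterministic.
\end{enumerate}
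\end{theorem}

At the same resolution $\eps$, part (a) improves the loss in \eqref{eq:abel} by a factor $H/\gamma$, and it reduces the size from $\lceil H/\eps\rceil^A$ to $A\lceil H/\eps\rceil$. Solving for $\eps$ gives the new upper bounds in Table~\ref{tab}.

\begin{corollary}\label{cor}
For every finite MDP, base weighting, and $\eta>0$, value loss at most $\eta$ is attained with
\[
A\left\lceil\frac{2\gamma}{\eta(1-\gamma)^2}\right\rceil
\]
or fewer abstract states. Under the uniform weighting, it is attained by a deterministic abstraction with at most $A^2\lceil 2\gamma(A-1)H^3/\eta\rceil$ abstract states.
\end{corollary}

The bound of \cite{mh} is $(1+3\gamma)A2^{A-1}H^3/\eta$. Since $A(A-1)<2^A$, the deterministic bound above has a smaller coefficient of $1/\eta$ for every $A\ge2$.

\begin{remark}
Majeed and Hutter \cite{mh21} also consider changing the environment so that an action is spelled out in $d=\lceil\log_2A\rceil$ binary decisions. With this change they need $O(d^3H^3/(\gamma\eta))$ abstract states \cite[Theorem 11]{mh}. The modified MDP has two actions and discount $\lambda=\gamma^{1/d}$, so its horizon is at most $dH$. Values at the original states are multiplied by $\lambda^{d-1}\ge\gamma$. Corollary~\ref{cor} with target $\gamma\eta$ therefore gives $2\lceil 2d^2H^2/(\gamma\eta)\rceil$ states for any prescribed base weighting of that MDP.
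\end{remark}

\section{Analysis}

Theorem~\ref{thm:main} follows from four lemmas: a value loss bound and a construction for each class.

\subsection{Self-Consistent Abstractions}

\begin{lemma}\label{lem:scloss}
If $\phi$ is $\eps$-self-consistent, then $L(\phi,\mu)\le2\gamma\eps H$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scloss}]
By \eqref{eq:avg}, $Q^*_\phi(x,a)\le\sum_s w(s\mid x)U(s)$. Every member has positive weight, so equality holds exactly when $q(s,a)=U(s)$ for all $s\in x$. Such an action exists by assumption. Hence
\[
V_\phi^*(x)=\sum_s w(s\mid x)U(s),
\]
and every optimal abstract policy $\pi$, executed at $s$, uses only maximizers of $q(s,\cdot)$. The display also gives $|V^*_\phi(x)-U(s)|\le\eps$ for $s\in x$. Averaging over $x\sim\phi(\cdot\mid s)$ yields $\|u-U\|_\infty\le\eps$.

The rest is the residual bound of Williams and Baird \cite{wb}. Let $\mathcal B$ be either the Bellman optimality operator of $M$ or the Bellman operator of $\pi$ in $M$, and let $V$ be its fixed point. In both cases $\mathcal Bu=U$, so
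\[
\|V-U\|_\infty\le\gamma\|V-u\|_\infty\le\gamma\|V-U\|_\infty+\gamma\eps .
\]
Thus $V^*$ and $V^\pi$ both lie within $\gamma\eps H$ of $U$.
\end{proof}

For existence I use Kakutani's theorem \cite{kakutani}: if $Z$ is a nonempty compact convex subset of a Euclidean space, and $F$ is a map from $Z$ to nonempty convex subsets of $Z$ with closed graph, then $\zeta\in F(\zeta)$ for some $\zeta\in Z$.

\begin{lemma}\label{lem:scexist}
There exists an $\eps$-self-consistent abstraction with at most $A\lceil H/\eps\rceil$ abstract states.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scexist}]
Let $K=\lceil H/\eps\rceil$ and $I_k=[(k-1)H/K,\,kH/K]$ for $1\le k\le K$. Put
\[
X=\{1,\dots,K\}\times\Ac,\qquad Z=\Delta(X)^{\St}\times\prod_{(k,a)\in X}I_k .
\]
A point $\zeta=(\phi,v)\in Z$ consists of a random assignment of labels to ground states and a guessed value for each label. Define
\[
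q_\zeta(s,a)=R(s,a)+\gamma\sum_{s',x}T(s'\mid s,a)\phi(x\mid s')v(x),\qquad U_\zeta(s)=\max_a q_\zeta(s,a).
\]
These functions are continuous in $\zeta$ and take values in $[0,1+\gamma H]=[0,H]$. Let $F(\zeta)$ be the set of $(\phi',v')\in Z$ such that:
\begin{enumerate}
\item[(i)] if $\phi'((k,a)\mid s)>0$, then $q_\zeta(s,a)=U_\zeta(s)\in I_k$;
\item[(ii)] for each $x=(k,a)$, the number $v'(x)$ minimizes $\sum_s\mu(s)\phi(x\mid s)\,(t-U_\zeta(s))^2$ over $t\in I_k$.
\end{enumerate}
Condition (i) restricts each $\phi'(\cdot\mid s)$ to a nonempty face of the simplex. Condition (ii) restricts each $v'(x)$ to a nonempty interval. So $F(\zeta)$ is nonempty and convex.

To see that the graph is closed, let $\zeta_n\to\zeta$ and $(\phi_n',v_n')\to(\phi',v')$, with $(\phi_n',v_n')\in F(\zeta_n)$. If $\phi'((k,a)\mid s)>0$, then $q_{\zeta_n}(s,a)=U_{\zeta_n}(s)\in I_k$ for all large $n$. This passes to the limit because $I_k$ is closed. Condition (ii) passes to the limit because its objective is jointly continuous in $(\zeta,t)$.

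Let $\zeta=(\phi,v)$ be a fixed point, and discard the labels without members. Consider a remaining label $x=(k,a)$. By (i), each $s\in x$ has $q_\zeta(s,a)=U_\zeta(s)\in I_k$. The mean $\sum_s w(s\mid x)U_\zeta(s)$ therefore lies in $I_k$, so it is the unique minimizer in (ii). Consequently
\[
v(x)=\sum_s w(s\mid x)U_\zeta(s)
=\max_b\sum_s w(s\mid x)q_\zeta(s,b)
=\max_b\Big[R_\phi(x,b)+\gamma\sum_{x'}T_\phi(x'\mid x,b)v(x')\Big].
\]
This is the Bellman optimality equation of $M_\phi$. Hence $v=V^*_\phi$, and so $q_\zeta=q$ and $U_\zeta=U$. Each $I_k$ has length at most $\eps$, so (i) gives both conditions of self-consistency.
\end{proof}

\subsection{Witnessed Abstractions}

The next proof adapts the margin argument of Majeed and Hutter \cite[Lemmas 7 and 8]{mh}. They require a bad action to be bad at every member. Asking only for weight $1/(A-1)$ is what will permit a construction of polynomial size.

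\begin{lemma}\label{lem:witloss}
If $\phi$ is $\eps$-witnessed, then $L(\phi,\mu)\le\tau H=2(A-1)\gamma\eps H^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:witloss}]
Let $E=\|u-V^*\|_\infty$. By \eqref{eq:avg}, for all $x$ and $a$,
\begin{equation}\label{eq:close}
\Big|Q^*_\phi(x,a)-\sum_s w(s\mid x)Q^*(s,a)\Big|\le\gamma E .
\end{equation}
The members of $x$ share an optimal action, so maximizing over $a$ gives
\begin{equation}\label{eq:closev}
\Big|V^*_\phi(x)-\sum_s w(s\mid x)V^*(s)\Big|\le\gamma E .
\end{equation}
Thus $|V^*_\phi(x)-V^*(s)|\le\gamma E+\eps$ for $s\in x$. Averaging over $x$ gives $E\le\gamma E+\eps$, so $E\le\eps H$.

Let $b$ be optimal at $x$ in $M_\phi$. By \eqref{eq:close} and \eqref{eq:closev},
\[
\sum_s w(s\mid x)g(s,b)\le2\gamma E\le\frac{\tau}{A-1}.
\]
If $b$ were bad at a member of $x$, the third condition would make the left side exceed $\tau/(A-1)$. Hence an optimal abstract policy only takes actions of gap at most $\tau$, and \eqref{eq:gap} finishes the proof.
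\end{proof}

\begin{lemma}\label{lem:witexist}
An $\eps$-witnessed abstraction with at most $A^2\lceil H/\eps\rceil$ abstract states can be computed from $Q^*$ and $\mu$ in polynomial time. It is deterministic if $\mu$ is uniform.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:witexist}]
Assign to each state an optimal action and an interval $I_k$ containing $V^*(s)$. This partitions $\St$ into at most $A\lceil H/\eps\rceil$ cells. Any abstract state whose members lie in one cell satisfies the first two conditions. It remains to divide each cell into at most $A$ abstract states satisfying the third.

Within a cell, let $m(s)$ denote the mass of $s$ that is not yet assigned, starting from $m=\mu$. Repeat the following steps until $m=0$.
\begin{enumerate}
\item Let $n_b$ be the total $m$-mass of the states at which $b$ is bad, and let $D=\{b:n_b>0\}$.
\item If $D=\emptyset$, put $c=m$. Otherwise let $n=\min_{b\in D}n_b$. For each $b\in D$, scan the states at which $b$ is bad, taking their remaining mass until exactly $n$ has been collected. Call the resulting vector $m_b$, so that $0\le m_b\le m$. Put $c(s)=\max_{b\in D}m_b(s)$.
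\item Create an abstract state $x$ with $\phi(x\mid s)=c(s)/\mu(s)$, and replace $m$ by $m-c$.
\end{enumerate}
The induced weights $w(\cdot\mid x)$ are proportional to $c$. Any action that is bad at a member of $x$ belongs to $D$, so there is nothing to check when $D=\emptyset$. Otherwise $|D|\le A-1$, because the cell's optimal action is never bad, and therefore $\sum_s c(s)\le(A-1)n$. Each $b\in D$ is bad on $c$-mass at least $n$. This is the third condition.

An action attaining the minimum in step 2 has all of its bad mass removed, so it leaves $D$ permanently. There are thus at most $A-1$ rounds with $D\neq\emptyset$, followed by at most one more. Each round takes $O(A)$ arithmetic operations per state of the cell. Finally, if $\mu\equiv1$, then by induction $m$, $m_b$, and $c$ take values in $\{0,1\}$, so $\phi$ is deterministic.
\end{proof}

\section{The Limits of Compression}

\subsection{Optimality of the Main Result}

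The first bound of Corollary~\ref{cor} cannot be improved by more than a constant factor, even with uniform weights and favorable tie-breaking.

\begin{theorem}\label{thm:lower}
Let $A\ge2$, $\gamma\ge1/2$, and $0<\eta\le H/300$. There is a finite MDP with the following property under the uniform base weighting. If $\phi$ is any abstraction, stochastic or not, for which some optimal policy of $M_\phi$ has loss at most $\eta$, then
\[
|\St_\phi|\ge\frac{A}{2560\,\eta\,(1-\gamma)^2}.
\]
\end{theorem}

The MDP is a ladder with slowly increasing rewards and rapidly decreasing weights. A small abstract model climbs too slowly, so it undervalues the ladder and declines to enter it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The MDP.} Let $n=\lfloor H^2/(70\eta)\rfloor$. Since $H^2/(70\eta)\ge30H/7>8$, we have $n\ge H^2/(80\eta)\ge3H$.

For $1\le i\le2n$ and $a\in\Ac$, there is a state $(i,a)$ of level $i$. In it, action $a$ pays $r_i=\frac12+\frac{i}{4n}$ and the other actions pay $0$. Every action leads to a uniformly random state of level $\min(i+1,2n)$. Let $\nu$ be the uniform distribution on the states of levels $1,\dots,n$, and set
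\[
B=\frac Hn\sum_{i=1}^n r_i,\qquad C=\frac{\gamma H^2}{4n},\qquad \kappa=\frac{\gamma}{1+\gamma}\in\Big[\frac13,\frac12\Big).
\]
Using $\gamma^n\le e^{-3}<0.05$,
\begin{equation}\label{eq:true}
\bE_\nu V^*\ge B+\frac1{4n}\sum_{t\ge0}\gamma^t\min(t,n)=B+(1-\gamma^n)C\ge B+0.95\,C .
\end{equation}

There is one more state $z$, of level $0$. One action, \texttt{enter}, pays $0$ and moves to a sample from $\nu$ with probability $1-\gamma$, staying at $z$ otherwise. The other actions stay at $z$ and pay $r_0$, where $Hr_0=\kappa(B+0.6\,C)$. By \eqref{eq:true}, $0<r_0\le1/2$. Repeating \texttt{enter} and then acting optimally has value $\kappa\,\bE_\nu V^*$. A policy that never enters therefore has loss at least
\begin{equation}\label{eq:never}
0.35\,\kappa C\ge\frac{0.35\,H^2}{24n}\ge\frac{24.5}{24}\,\eta>\eta .
\end{equation}

\emph{A limiting model.} For positive integers $k$, let $\mu_k(s)=k^{2n-\lev(s)}$. Suppose, for a contradiction, that for every $k$ there is an abstraction $\phi_k$ with at most $An/32$ states whose abstract MDP under $\mu_k$ has an optimal policy $\pi_k$ of loss at most $\eta$. Let $w_k$ be the induced weighting. Pass to a subsequence on which the abstract state set is fixed and $(\phi_k,w_k,\pi_k)\to(\phi,w,\pi)$. The limiting kernels define an MDP by \eqref{eq:model}, for which \eqref{eq:avg} still holds. By continuity, $\pi$ is optimal in it and has loss at most $\eta$ in $M$.

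Let $\ell(x)$ be the highest level in the support of $w(\cdot\mid x)$. If $\phi(x\mid s)>0$ and $\lev(s')>\lev(s)$, then $w_k(s'\mid x)\le1/(k\,\phi_k(x\mid s))\to0$. Hence
\begin{equation}\label{eq:down}
\phi(x\mid s)>0\quad\Longrightarrow\quad\ell(x)\le\lev(s).
\end{equation}
In particular, each abstract state used by $z$ puts all of its weight on $z$. So
\[
u(z)=U(z)=\max\{r_0+\gamma u(z),\ \gamma^2u(z)+(1-\gamma^2)\kappa\,\bE_\nu u\},
\]
where the second term is $q(z,\texttt{enter})$. Solving this equation gives
\begin{equation}\label{eq:uz}
U(z)=\max\{Hr_0,\ \kappa\,\bE_\nu u\}\le H/2 .
\end{equation}

\emph{Few levels are easy to pass.} For $1\le i<2n$, define
\[
p_i=\frac1A\sum_a\ \sum_{x:\,\ell(x)=i}\phi(x\mid(i,a)),\qquad
\delta_i=\frac1A\sum_{a,x}\phi(x\mid(i,a))\big(1-\pi(a\mid x)\big).
\]
Since $\sum_a\pi(a\mid x)=1$, we have $p_i\le\delta_i+|\{x:\ell(x)=i\}|/A$. Let $D_i\in[0,\eta]$ be the average of $V^*-V^\pi$ over level $i$. Then $D_i=\delta_ir_i+\gamma D_{i+1}$. Summing over $1\le i<2n$,
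\[
\frac12\sum_i\delta_i\le D_1+(1-\gamma)\sum_{i=2}^{2n-1}D_i\le\eta\Big(1+\frac{2n}H\Big)\le\frac{3\eta n}{H}\le\frac n{100}.
\]
So $\sum_ip_i\le n/50+n/32\le n/16$, and the set $G=\{i:p_i>1/4\}$ has at most $n/4$ elements.

\emph{The ladder is undervalued.} Simulate the abstract MDP as follows. Draw $s_0\sim\nu$. At time $t$, draw $x_t\sim\phi(\cdot\mid s_t)$, and then independently $\tilde s_t\sim w(\cdot\mid x_t)$ and $a_t\sim\pi(\cdot\mid x_t)$. Collect $R(\tilde s_t,a_t)$ and draw $s_{t+1}\sim T(\cdot\mid\tilde s_t,a_t)$. The expected discounted return is $\bE_\nu u$.

Let $\sigma\le\infty$ be the first time with $\tilde s_\sigma=z$, and let $m_t$ be the highest level among $s_0,\dots,s_{\min(t,\sigma)}$. By \eqref{eq:down}, the reward at a time $t<\sigma$ is at most $r_{m_t}$. By \eqref{eq:uz}, the conditional expected return from time $\sigma$ onward is at most $H/2$, while $r_{m_t}\ge1/2$ for all $t$. Therefore
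\[
\bE_\nu u\le\sum_{t\ge0}\gamma^t\,\bE\,r_{m_t}=B+\frac1{4n}\sum_{t\ge0}\gamma^t\,\bE[m_t-m_0].
\]
The sequence $m_t$ increases in steps of one. An increase from $m_t$ to $m_{t+1}$ requires $t<\sigma$ and $\lev(s_t)=\ell(x_t)=m_t<2n$. For $t\le\sigma$, the state $s_t$ is uniform within its level, given that level and the earlier history. So an increase has conditional probability at most $p_{m_t}$.

In the first $t$ steps, the expected number of increases from levels outside $G$ is thus at most $t/4$. The number of increases from levels in $G$ is at most $|G\cap[m_0,m_0+t-1]|$. Since $m_0$ is uniform on $\{1,\dots,n\}$, this has expectation at most $t|G|/n\le t/4$. Hence $\bE[m_t-m_0]\le t/2$ and $\bE_\nu u\le B+C/2$.

It follows that $\kappa\,\bE_\nu u<Hr_0=u(z)$, so $q(z,\texttt{enter})<U(z)$. Thus $\pi$, executed in $M$, never enters. This contradicts \eqref{eq:never}. For some $k$, then, more than $An/32\ge AH^2/(2560\eta)$ abstract states are needed under $\mu_k$.

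\emph{Uniform weights.} Replace each state $s$ by $\mu_k(s)$ identical copies, and spread each transition into $s$ uniformly over them. Given an abstraction of this larger MDP with uniform base weighting, let $\phi(\cdot\mid s)$ be its average over the copies of $s$. Then $(\phi,\mu_k)$ induces the same abstract MDP. For any abstract policy, the average of its ground values over the copies of $s$ satisfies its Bellman equation in the original MDP under $\phi$. The optimal values are unchanged by copying. So the policy's loss in the original MDP is at most its loss in the larger one, and the lower bound transfers.
\end{proof}

\subsection{Deterministic Abstractions}

The last two proofs share a template. Choose a function $V:\St\to[H/3,2H/3]$. At each state, declare some actions \emph{allowed}. Give each allowed action a transition law that changes $V$ by at most $1/6$, and a number $g(s,a)\in[0,1/6]$, with $g(s,a)=0$ for at least one of them. Set
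\[
R(s,a)=V(s)-\gamma\sum_{s'}T(s'\mid s,a)V(s')-g(s,a)\in[0,1].
\]
The other actions are \emph{forbidden}: they pay $0$ and do not move. Then $V^*=V$, and $g$ is the gap of each allowed action. A policy that takes only forbidden actions at some state has loss at least $H/3$.

Let $\phi$ be deterministic, and let $w$ put all the weight of each abstract state on one \emph{representative}. Write $\rho(s)$ for the representative of the abstract state containing $s$, and put $e=u-V$. Actions of gap zero pay at least $1/6$, so $u>0$. An action forbidden at a representative $s$ has $q(s,a)=\gamma u(s)<u(s)$, so it is not optimal in $M_\phi$. Hence
\begin{align}
e(s)&=V(\rho(s))-V(s)+e(\rho(s))&&\text{for every }s,\label{eq:e1}\\
e(s)&=\max_{a\text{ allowed}}\Big[-g(s,a)+\gamma\sum_{s'}T(s'\mid s,a)e(s')\Big]&&\text{for every representative }s.\label{eq:e2}
\end{align}
I call the bracket in \eqref{eq:e2} the \emph{score} of $a$. The optimal abstract actions are exactly the allowed actions of highest score.

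The guarantees in \cite[Theorem 3.1]{abel} and \cite{hutter,mh} hold for all weightings at once. No class of deterministic state abstractions with such a guarantee can match Theorem~\ref{thm:main}(a), in either the number of actions or the horizon.

\begin{theorem}\label{thm:oblivious}
Fix $A\ge5$ and $\gamma\ge1/2$. For all sufficiently small $\eta>0$, there is a finite MDP in which every deterministic $\phi$ with $L(\phi,w)\le\eta$ for all weightings $w$ satisfies
\[
|\St_\phi|\ge\frac{2^{A-12}}{\eta\,(1-\gamma)^3}.
\]
\end{theorem}

Among such abstractions, the construction of Majeed and Hutter is therefore optimal up to a factor $O(A)$. The proof uses the accumulation of error along a cycle created by aggregation, as in \cite{tvr}. The additional difficulty is that the partition is chosen after the MDP.

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Reserve four actions \texttt{exit}, \texttt{swap}, \texttt{go}, and \texttt{stay}, and let $\Ac_0$ contain the rest. Put
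\[
J=\lfloor H/(60\eta)\rfloor,\qquad n=\lceil H^2\rceil,\qquad\beta=5\eta/H^2,\qquad g_0=2\eta/H .
\]
There are three kinds of states.
\begin{itemize}
\item \emph{Chain states} $(j,\Sigma,i)$, with \emph{region} $0\le j<J$, nonempty $\Sigma\subseteq\Ac_0$, and \emph{position} $1\le i\le n$. The value is $H/3+20\eta j+i\beta$. The actions in $\Sigma$ are allowed, have gap $0$, and lead to $(j,\Sigma,\min(i+1,n))$.
\item \emph{Pair states} $y(c,c')$, for chain states $c,c'$ in different regions with $|V(c)-V(c')|\le1/6$. The value and region are those of $c$. The allowed actions are \texttt{exit}, leading to $c$ with gap $0$, and \texttt{swap}, leading to $y(c',c)$ with gap $g_0$.
\item \emph{Test states} $t(s)$, one for each chain or pair state $s$, with value $V(s)$. The allowed actions are \texttt{go}, leading to $s$ with gap $0$, and \texttt{stay}, a self-loop with gap $g_0$.
\end{itemize}
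Since $n\beta\le10\eta$, all values lie in $[H/3,2H/3]$, and values in different regions differ by at least $10\eta$. Take $\eta\le H/12$, so that the template applies. Let $\phi$ satisfy $L(\phi,w)\le\eta$ for all $w$.

\emph{Step 1: aggregated states have the same allowed actions.} If two aggregated states have disjoint allowed sets, make either one the representative. Every optimal action is then forbidden at the other. The only remaining case is that of two chain states with an action $a$ allowed at the first and not at the second. Make the first the representative. All of its allowed actions have the same score, so some optimal policy takes $a$. In both cases the loss is at least $H/3>\eta$.

\emph{Step 2: aggregated chain or pair states have the same region.} Otherwise some such $s$ is aggregated with a state of value at most $V(s)-10\eta$. Choose representatives of least value for all abstract states made of chain or pair states, and make $t(s)$ a representative. The chain and pair states are closed under transitions. By \eqref{eq:e1} and \eqref{eq:e2}, the maximum of $e$ over them is at most $\gamma$ times itself, so it is at most $0$. Then \eqref{eq:e1} gives $e(s)\le-10\eta$, and \texttt{go} scores at most $-5\eta$ at $t(s)$. On the other hand, $e(t(s))\ge-g_0+\gamma e(t(s))$, so the best score $e(t(s))$ is at least $-2\eta$. The abstract policy therefore stays forever at $t(s)$ and loses $g_0H=2\eta$, a contradiction.

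\emph{Step 3: finding a vulnerable cycle.} Let $N=|\St_\phi|$, and suppose that $N\le\frac12Jn(2^{A-4}-1)$, which is half the number of chain states. By Steps 1 and 2, a chain state can only be aggregated with states of its own chain $(j,\Sigma,\cdot)$. So at least $J/2$ regions $j$ contain a chain state $c_j$ that is aggregated with an earlier state of its chain.

Cover $[H/3,2H/3]$ by $\lceil2H\rceil$ intervals of length $1/6$. One of them contains $V(c_j)$ for a set of $m\ge J/(2\lceil2H\rceil)$ such regions. For distinct $j,k$ in this set, write $y_{jk}=y(c_j,c_k)$. As $\eta\to0$, the number $\binom m2$ grows quadratically in $J$, while $N$ grows at most linearly. So $\binom m2>N$ once $\eta$ is small enough in terms of $A$ and $\gamma$.

At most $N$ of the states $y_{jk}$ are aggregated with no other state of this family. Hence there are $j\ne k$ such that both $y_{jk}$ and $y_{kj}$ have a companion in the family. By Step 2, these companions have the form $y_{jl}$ and $y_{kl'}$, with $l,l'\notin\{j,k\}$.

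\emph{Step 4: choosing the weights.} In regions $l$ and $l'$, choose representatives of greatest value. By \eqref{eq:e1} and \eqref{eq:e2}, the minimum of $e$ over the chain states of these regions is at least $\gamma$ times itself, so it is nonnegative. Using the action \texttt{exit}, we get $e\ge0$ on the pair states of these regions too.

In regions $j$ and $k$, represent each group of chain states by its earliest member, and make $y_{jl}$ and $y_{kl'}$ representatives. Choose all other representatives arbitrarily. Let $c_j$ have position $i$. Every state of its chain at position at most $i$ has a representative at position less than $i$, whose successor is again at position at most $i$. So from the abstract state of $c_j$, only representatives at positions less than $i$ are ever used. Each of them pays at most
\[
(1-\gamma)(V(c_j)-\beta)-\gamma\beta=(1-\gamma)V(c_j)-\beta .
\]
Thus $e(c_j)\le-\beta H=-5\eta/H$, and likewise for $c_k$.

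At each of $y_{jl}$ and $y_{kl'}$, the action \texttt{exit} now scores at most $-2.5\eta/H$, while \texttt{swap} scores at least $-2\eta/H$. The optimal abstract policy therefore takes \texttt{swap} at both $y_{jk}$ and $y_{kj}$. In $M$ it cycles between these two states and loses $g_0H=2\eta$, a contradiction.

Hence $N>\frac12Jn(2^{A-4}-1)$. For small $\eta$ we have $J\ge H/(64\eta)$. Together with $n\ge H^2$ and $2^{A-4}-1\ge2^{A-5}$, this gives the claim.
\end{proof}

Finally, Theorem~\ref{thm:main} holds for every base weighting, and at that level of generality randomization is essential.

\begin{theorem}\label{thm:det}
For every $A\ge2$ and $\gamma\in(0,1)$, there are an MDP with $m=\binom{A}{\lfloor A/2\rfloor}$ states and a base weighting $\mu$ such that every deterministic $\phi$ with fewer than $m$ abstract states has $L(\phi,\mu)\ge H/3$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
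Let $G_1,\dots,G_m$ be the subsets of $\Ac$ of size $\lfloor A/2\rfloor$. Use the template with states $1,\dots,m$ and strictly decreasing values in $[H/3,H/3+1/6]$. At state $i$, the actions of $G_i$ are allowed and have gap $0$. An allowed action $a$ moves to each state $j\ge2$ with probability $\theta^j\,\ind\{a\notin G_j\}$, and to state $1$ otherwise. Here $0<\theta\le1/2$ will be chosen small.

Fix a partition with fewer than $m$ blocks, and represent each block by its smallest index. Let $k$ be the smallest state that is not a representative. Put $d_j=V(\rho(j))-V(j)$, so that $d_j=0$ for $j<k$ and $d_k>0$. Let $E$ be the maximum of $|e|$ over the representatives. By \eqref{eq:e1} and \eqref{eq:e2},
\[
E\le\gamma E+\gamma\sum_{j\ge k}\theta^jd_j ,
\]
so $E=O(\theta^k)$ as $\theta\to0$. The score of an allowed action $a$ is therefore
\[
\gamma e(1)+\gamma\sum_{j\ge2}\theta^j\,\ind\{a\notin G_j\}\big(d_j+e(\rho(j))-e(1)\big)
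=\gamma e(1)+\gamma\theta^kd_k\,\ind\{a\notin G_k\}+O(\theta^{k+1}).
\]
The set $G_{\rho(k)}\setminus G_k$ is nonempty. So for small $\theta$, every action of $G_k$ is strictly suboptimal at the abstract state containing $k$. There are finitely many partitions, so one $\theta$ works for all of them.

Now let $\mu(j)=\lambda^j$. As $\lambda\to0$, the induced weights of each partition converge to the point masses above. By continuity of $Q^*_\phi$, the strict inequalities hold for all partitions when $\lambda$ is small. Every optimal abstract policy then takes only forbidden actions at $k$.
\end{proof}

\section{Conclusion}

Grouping states by the estimates of the abstract model itself reduces the value loss at resolution $\eps$ from $2\eps/(1-\gamma)^2$ to $2\gamma\eps/(1-\gamma)$, and it removes the exponential dependence of the size on the number of actions. For $\gamma\ge1/2$ and $\eta\le H/300$, the worst-case number of stochastic abstract states needed for loss $\eta$ under a prescribed weighting is
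\[
\Theta\!\left(\frac{|\Ac|}{\eta\,(1-\gamma)^2}\right).
\]

\paragraph{The Road Ahead.}
Three questions remain open. First, Lemma~\ref{lem:scexist} is an existence result, and I do not know whether an abstraction of optimal size can be found in polynomial time. Second, for deterministic abstractions with uniform weights, the answer lies between orders $AH^2/\eta$ and $A^3H^3/\eta$. Third, both constructions assume knowledge of the MDP, and it would be useful to learn them from experience.

\end{document}
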